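# Noisy Labels Make the $L_2$-Loss Kernel Support Vector Machine Almost as Easy as Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semismooth Newton's method trains $L_2$-loss support vector machines (SVMs) in few iterations in practice, yet the known global bounds grow polynomially with the sample size $n$. We show that label noise reduces the difficulty of the training problem to logarithmic in $n$. Take any kernel matrix with diagonal at most one, a cost parameter $C$, and independent labels that take either value with probability at least $\eta$. With probability $1-\delta$, the condition number of the objective about its minimizer, measured in the metric of ridge regression, is $\kappa=O((1+C\log(n/\delta))/\eta)$. If the ridge leverage scores are small, then $\kappa=O(1/\eta)$, however large $C$ is. Both bounds are sharp. Consequently, $O(\sqrt\kappa\log(n/\varepsilon))$ ridge regressions with one fixed matrix train the SVM to accuracy $\varepsilon$. The same bound holds for a safeguarded semismooth Newton's method. Without noise, every deterministic method that accesses the data through ridge regressions and kernel products needs $\Omega(n^{1/3})$ of them in the worst case.

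**Keywords:** Support vector machines · Kernel methods · Semismooth Newton's methods · Smoothed analysis · Label noise

## 1 Introduction

Kernel SVMs (Cortes and Vapnik 1995) and kernel ridge regression are built from the same dense matrix. Ridge regression requires one linear system, for which very fast solvers exist (Rudi et al. 2017). An SVM solver must also find the support vectors. On noisy data their number is proportional to $n$ (Steinwart 2003), which is known as the curse of kernelization.

Jiang and Li (2020) asked whether kernel SVMs admit a fast semismooth Newton's algorithm. They linearized the $L_2$-loss model by the Nyström method and observed short training times. Their convergence guarantee is asymptotic, and does not bound the number of linear systems. In this paper we show that the noise responsible for the curse also makes a small number of systems sufficient. On noisy data, the support vectors carry a definite share of the curvature in every direction.

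**Related Works.** Newton-type methods for the $L_2$-loss SVM terminate finitely (Mangasarian 2002; Keerthi and DeCoste 2005) and converge quadratically near the solution (Yin and Li 2019). See Alphonse et al. (2026) for a recent globalization. The standard global rates depend on the Euclidean condition number, which can be of order $Cn$. Per digit of accuracy, accelerated gradient descent takes $O(\sqrt{1+Cn})$ kernel products, and interior point methods take $O(\sqrt n)$ linear systems. Dual coordinate ascent has a low arithmetic cost for bounded $C$, but makes $O((1+C)n)$ successive updates per digit (Shalev-Shwartz and Zhang 2013).

Groenen et al. (2008) proposed solving SVMs by repeated ridge regressions. Marteau-Ferey et al. (2019) obtained Newton bounds that are logarithmic in the condition number and linear in the norm of the solution. They require a generalized self-concordant loss, which excludes the $L_2$-loss.

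Smoothed analysis usually perturbs the features (Spielman and Teng 2004; Blum and Dunagan 2002). We keep the features fixed. This is closer to the model of Adler et al. (1987), in which the inequalities of a linear program are reversed with probability $1/2$.

The noise-averaged $L_2$-loss, which appears for example in Shamir (2022), is clearly strongly convex. Matrix concentration (Rudelson 1999; Tropp 2012) and sparsification (Jambulapati et al. 2024) transfer such properties to independent samples. They do not apply to the support vectors, which are selected by all the labels jointly.

**Our Contributions.**

1. We determine, up to a constant, the worst conditioning of the $L_2$-loss SVM with arbitrary features and noisy labels (Theorem 1, Corollary 1 and Proposition 1). Nothing is assumed about the dimension, the spectrum or the input distribution.
2. We deduce that polylogarithmically many ridge regressions suffice when $C$ and $\eta$ are fixed, and give a semismooth Newton's method with this complexity (Theorem 3).
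3. We prove a lower bound of $\Omega(n^{1/3})$ ridge regressions without noise (Theorem 4). Noise therefore gives an exponential saving.

Section 2 describes the model, and Section 3 states the conditioning theorem. Section 4 applies it to kernel approximation and Section 5 to semismooth Newton's method. Section 6 gives the lower bound, and Section 7 concludes. The two longer proofs are in the appendices.

**Notations.** We write $t_+=\max(t,0)$ and $\|v\|_A^2=v^\top Av$. The symbol $\|\cdot\|$ denotes the Euclidean norm for vectors and the spectral norm for matrices. Throughout, $n\ge2$ and $0<\delta\le1/2$.

## 2 Preliminaries

### 2.1 Linearized kernel SVMs

Let $K\in\mathbb R^{n\times n}$ be a positive semidefinite kernel matrix and let $y\in\{-1,1\}^n$. Factor $K=XX^\top$, where $X$ has rows $x_i^\top$. The kernel SVM is equivalent to the linear SVM on these rows (Zhang et al. 2012; Jiang and Li 2020). Dividing its objective by $2C$ gives

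$$
F(w)=\frac\lambda2\|w\|^2+\frac12\sum_{i=1}^n(1-y_ix_i^\top w)_+^2,\qquad \lambda=\frac1{2C}. \tag{1}
$$

As in Jiang and Li (2020), a bias is handled by appending a constant feature. Let $w^*$ be the minimizer, and put $F^*=F(w^*)$, $f^*=Xw^*$ and $\xi_i^*=(1-y_if_i^*)_+$. The support vectors are the points with $\xi_i^*>0$. The Newton matrix is

$$
V(w)=\lambda I+\sum_{i:\,y_ix_i^\top w<1}x_ix_i^\top .
$$

### 2.2 The metric of ridge regression

Put $H=\lambda I+X^\top X$. The largest ridge leverage score is

$$
h=\max_i x_i^\top H^{-1}x_i=\max_i\,[K(K+\lambda I)^{-1}]_{ii}.
$$

Since $V(w)\preceq H$, the function $F$ is $1$-smooth in the norm $\|\cdot\|_H$. The gradient step in this norm is

$$
T(w)=w-H^{-1}\nabla F(w)=H^{-1}X^\top b,\qquad b_i=y_i\max(1,y_ix_i^\top w). \tag{2}
$$

This is a ridge regression with targets $b$, and it is the majorization step of Groenen et al. (2008). The new predictions are $K(K+\lambda I)^{-1}b$, so $X$ need not be formed.

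**Definition 1.** Problem (1) is *$\kappa$-regular*, where $\kappa\ge1$, if

$$
\nabla F(w)^\top(w-w^*)\ge\frac1\kappa\|w-w^*\|_H^2\quad\text{for all }w, \tag{3}
$$

$$
\lambda I+\sum_{i:\,\xi_i^*\ge1/\kappa}x_ix_i^\top\succeq\frac1\kappa H. \tag{4}
$$

Condition (3) is a restricted secant inequality. It implies

$$
\frac1{2\kappa}\|w-w^*\|_H^2\le F(w)-F^*\le\kappa\|\nabla F(w)\|_{H^{-1}}^2. \tag{5}
$$

For the first inequality, integrate (3) along the segment from $w^*$ to $w$. For the second, (3) gives $\|w-w^*\|_H\le\kappa\|\nabla F(w)\|_{H^{-1}}$, and convexity gives $F(w)-F^*\le\nabla F(w)^\top(w-w^*)$.

## 3 Conditioning of SVMs with noisy labels

### 3.1 Upper bounds

**Assumption 1.** The vectors $x_i$ are fixed and the labels are independent. For some $\eta_i\in[0,1/3]$,
$$\eta_i\le\Pr(y_i=1)\le1-\eta_i .$$

This covers adversarial features and labels followed by random flips. It also covers every i.i.d. sample, after conditioning on the inputs. The matrix $K$ may be a Nyström approximation whose landmarks do not depend on the labels, such as k-means centers.

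The main result is the following theorem, which is proved in Appendix A.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold, let $\beta\in(0,1]$, and put*
$$M=\frac\lambda\beta I+\sum_i\eta_ix_ix_i^\top .$$
*Suppose that $x_i^\top M^{-1}x_i\le c/\log(n/\delta)$ whenever $\eta_i>0$. Then, with probability at least $1-\delta$,*

$$
\nabla F(w)^\top(w-w^*)\ge\frac\beta{16}\|w-w^*\|_M^2\quad\text{for all }w, \tag{6}
$$

$$
\lambda I+\sum_{i:\,\xi_i^*\ge\beta/4}x_ix_i^\top\succeq\frac\beta4M. \tag{7}
$$

The hypothesis can always be met by decreasing $\beta$.

**Corollary 1.** *Let Assumption 1 hold with all $\eta_i\ge\eta>0$. More generally, it suffices that $\lambda I+\sum_i\eta_ix_ix_i^\top\succeq\eta H$. With probability at least $1-\delta$, problem (1) is $\kappa$-regular for the following values.*

*(a) If $K_{ii}\le R^2$ for all $i$, then*
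$$\kappa=\frac{16}\eta\max\Big\{1,\frac{2CR^2\log(n/\delta)}c\Big\}.$$

*(b) If $h\le c\eta/\log(n/\delta)$, then $\kappa=16/\eta$.*

*Proof.* We have $M\succeq\eta H$, so (6) and (7) give regularity with $\kappa=16/(\beta\eta)$. For (a), take $\beta=\min\{1,c\lambda/(R^2\log(n/\delta))\}$ and use $x_i^\top M^{-1}x_i\le\beta R^2/\lambda$. For (b), take $\beta=1$ and use $x_i^\top M^{-1}x_i\le h/\eta$. ∎

Jiang and Li (2020) use a Gaussian kernel and $C=10$. In that setting, (a) with $\delta=1/n$ gives $\kappa=O(\eta^{-1}\log n)$, for all inputs, bandwidths and numbers of landmarks.

**Remark.** The theorem cannot be obtained by bounding $V(w)$ for all $w$, because a kernel machine can memorize the noise. Take $x_i=(e_0+e_i)/\sqrt2$ with orthonormal $e_0,\dots,e_n$, and $w=2\sum_iy_ie_i$. Then $V(w)=\lambda I$, while $\|H\|>n/2$. For $C>2$ this point even satisfies $F(w)<F(0)$.

Our proof instead compares the minimizers for two different labelings. It shows that only very few labelings of a given set of points can leave that set without curvature.

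### 3.2 Sharpness

**Proposition 1.** *Let $n^{-1/4}\le\eta\le1/3$, and let the labels be independent with $\Pr(y_i=-1)=\eta$. Put $b=\lfloor(\log n)/(4\eta)\rfloor$. The following statements hold with probability tending to one as $n\to\infty$.*

*(a) For suitable fixed features with $K_{ii}\le1$ and $h\le1/b$, condition (3) requires $\kappa\ge1+2Cb$.*

*(b) For $x_1=\dots=x_n=1$ and $C\ge1/2$, we have $h\le1/n$, and (3) requires $\kappa\ge1/(3\eta)$.*

*Proof.* Suppose that $g$ points equal a unit vector $e$, that $g_-$ of them have label $-1$, and that all other points are orthogonal to $e$. Putting $w=w^*+te$ in (3) and letting $t\to\infty$ gives $\kappa\ge(\lambda+g)/(\lambda+g_-)$.

For (a), use $\lfloor n/b\rfloor$ mutually orthogonal groups of size $b$, and set the remaining points to zero. Each group has $g_-=0$ with probability $(1-\eta)^b\ge e^{-2\eta b}\ge n^{-1/2}$. There are $\Omega(n^{3/4}/\log n)$ independent groups, so one of them has $g_-=0$ with probability tending to one.

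For (b), we have $g=n$ and $\lambda\le1$, and $g_-\le2\eta n$ with probability tending to one. ∎

Thus both bounds in Corollary 1 have the right order for $C\ge1/2$ and $\delta=1/n$. Letting $C\to\infty$ in Proposition 1(a) shows that the leverage threshold in Corollary 1(b) also has the right order.

## 4 Error analysis for approximate kernel matrices

Regularity controls the effect of replacing $K$ by an approximation.

**Theorem 2.** *Let (1) be $\kappa$-regular. Let $\tilde K$ be any positive semidefinite matrix, possibly depending on the labels. Let $\tilde f$ be the training predictions of the SVM with kernel matrix $\tilde K$. Then*

$$
\frac1{\sqrt n}\|\tilde f-f^*\|\le2C(1+\sqrt\kappa)\,\|K-\tilde K\|.
$$

*Proof.* Put $\alpha_i=y_i(1-y_i\tilde f_i)_+$. Optimality gives $\tilde f=\tilde K\alpha/\lambda$, and comparison with the zero vector gives $\|\alpha\|^2\le n$. Define
$$\hat w=X^\top\alpha/\lambda,\qquad r=X\hat w-\tilde f=(K-\tilde K)\alpha/\lambda .$$

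In (1), replace the $i$th loss by its tangent at $\tilde f_i$, which has slope $-\alpha_i$. The resulting function $G$ satisfies $G\le F$ and is minimized at $\hat w$. Each loss is $1$-smooth, so
$$F(\hat w)\le G(\hat w)+\tfrac12\|r\|^2\le F^*+\tfrac12\|r\|^2 .$$
By (5), $\|X\hat w-f^*\|\le\sqrt\kappa\|r\|$. The triangle inequality completes the proof. ∎

Apart from the factor $1+\sqrt\kappa$, this is the bound that the resolvent identity gives for ridge regression.

## 5 Semismooth Newton's method for noisy labels

We precede each Newton step by $m$ accelerated ridge steps. For $m=0$, the algorithm is the method of Yin and Li (2019) with a preconditioner added. Restarting an accelerated method under quadratic growth is standard (Necoara et al. 2019). The new ingredient is the bound on $\kappa$.

**Algorithm 1** (Safeguarded semismooth Newton's method).

1. Choose $w^0$, an integer $m\ge0$, $\sigma\in(0,1/2]$ and $\rho\in(0,1)$. Set $j=0$.
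2. Put $v_0=p_1=w^j$ and $t_1=1$. For $l=1,\dots,m$, compute
$$v_l=T(p_l),\qquad t_{l+1}=\frac{1+\sqrt{1+4t_l^2}}2,\qquad p_{l+1}=v_l+\frac{t_l-1}{t_{l+1}}(v_l-v_{l-1}).$$
Set $v=v_m$ and $g=\nabla F(v)$. If $g=0$, return $v$.
3. Apply at least one step of the conjugate gradient (CG) method to $V(v)d=-g$, starting from zero and using the preconditioner $H$.
4. Let $\alpha$ be the largest of $1,\rho,\rho^2,\dots$ with $F(v+\alpha d)\le F(v)+\sigma\alpha g^\top d$.
5. Set $w^{j+1}=v+\alpha d$, increase $j$ by one, and go to Step 2.

**Theorem 3.** *Let (1) be $\kappa$-regular, and put $E_j=F(w^j)-F^*$.*

*(a) If $m+1\ge\sqrt{8\kappa}$, then $E_{j+1}\le E_j/2$. If $m=1$, then $E_{j+1}\le(1-\frac1{2\kappa})E_j$. Both statements also hold if the Newton step is skipped, so that $w^{j+1}=v$.*

*(b) If $F(w)-F^*<1/(2\kappa^3)$, then $H/\kappa\preceq V(w)\preceq H$. From any such starting point, the method with $m=0$ satisfies $E_{j+1}\le(1-\sigma\rho/\kappa^2)E_j$.*

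*(c) Let $\gamma$ be the smallest nonzero value of $|1-y_if_i^*|$. If $F(v)-F^*<\gamma^2/(2\kappa)$ and Step 3 is solved exactly, then $w^{j+1}=w^*$.*

*Proof.* (a) Steps 3–5 do not increase $F$. For a convex function that is $1$-smooth in $\|\cdot\|_H$, Step 2 gives
$$F(v)-F^*\le\frac{2\|w^j-w^*\|_H^2}{(m+1)^2}$$
(Beck and Teboulle 2009, Theorem 4.4). By (5), this is at most $4\kappa E_j/(m+1)^2$. For $m=1$, smoothness gives a decrease of at least $\frac12\|\nabla F(w^j)\|_{H^{-1}}^2\ge E_j/(2\kappa)$.

(b) By (5), $|x_i^\top(w-w^*)|\le\|w-w^*\|_H<1/\kappa$. Every term in (4) therefore occurs in $V(w)$, which proves the matrix bounds.

The CG iterate minimizes $g^\top d+\frac12d^\top Vd$ over a subspace containing $H^{-1}g$. Hence
$$-g^\top d=d^\top Vd\ge\|g\|_{H^{-1}}^2 .$$
Smoothness and $H\preceq\kappa V$ give $F(v+\alpha d)\le F(v)+\alpha(1-\alpha\kappa/2)g^\top d$. Every $\alpha\le1/\kappa$ is acceptable, so the accepted step is at least $\rho/\kappa$. The rate follows from (5). The iterates stay in the same level set.

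(c) As in (b), $|x_i^\top(v-w^*)|<\gamma$. The set $J=\{i:y_ix_i^\top v<1\}$ therefore contains every $i$ with $y_if_i^*<1$ and no $i$ with $y_if_i^*>1$. The quadratic
$$\frac\lambda2\|w\|^2+\frac12\sum_{i\in J}(1-y_ix_i^\top w)^2$$
has the same value and gradient as $F$ at both $v$ and $w^*$. Thus $d=w^*-v$ and $F^*-F(v)=\frac12g^\top d$, so the unit step is accepted. ∎

Start at $w^0=0$, where $E_0\le n/2$. Take $m=\lceil\sqrt{8\kappa}\rceil$ and allow at most $m$ CG steps per iteration. Corollary 1 and Theorem 3(a) give the following result.

**Corollary 2.** *Under the assumptions of Corollary 1(a), with probability at least $1-\delta$, Algorithm 1 reaches $F-F^*\le\varepsilon<1$ in $O(\log(n/\varepsilon))$ iterations. It solves*

$$
O\left(\sqrt{\frac{1+CR^2\log(n/\delta)}\eta}\;\log\frac n\varepsilon\right)
$$

*linear systems, all with the matrix $H$. Under the assumptions of Corollary 1(b), this number is $O(\eta^{-1/2}\log(n/\varepsilon))$.*

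**Remark.** With $k\le n$ Nyström landmarks, forming and factoring $H$ costs $O(nk^2)$, as does forming the reduced features. Each ridge or CG step then costs $O(nk)$. One may also replace $H$ by any $\tilde H$ with $H\preceq\tilde H\preceq2H$, which at most doubles $\kappa$.

For few landmarks, a standard union bound removes the need for the safeguard.

**Proposition 2.** *Let $x_i\in\mathbb R^k$, and let Assumption 1 hold with all $\eta_i\ge\eta$. With probability at least $1-k(n+1)^ke^{-\eta/(8h)}$, the method with $m=0$ satisfies $E_{j+1}\le(1-\sigma\rho\eta^2/4)E_j$ from every starting point.*

*Proof.* Put $s_i=1$ if $x_i^\top w>0$, and $s_i=-1$ otherwise. By Sauer's lemma, at most $(n+1)^k$ patterns $s$ occur. We have
$$V(w)\succeq A_s:=\lambda I+\sum_{i:\,y_i=-s_i}x_ix_i^\top,\qquad \mathbb EA_s\succeq\eta H\ \text{ for fixed }s.$$

Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $h$, with mean at least $\eta I$. By the matrix Chernoff inequality (Tropp 2012), it is at least $\eta I/2$ except with probability $ke^{-\eta/(8h)}$. Apply this to each $H^{-1/2}A_sH^{-1/2}$, splitting the deterministic term into small pieces.

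We obtain $V(w)\succeq\eta H/2$ for all $w$. This implies (3) with $\kappa=2/\eta$, and the proof of Theorem 3(b) applies at every point. ∎

If $h=O(k/n)$, this covers $k$ up to order $\sqrt{\eta n/\log n}$. That is close to the choice $k=\sqrt n$ which Jiang and Li (2020) made on empirical grounds.

## 6 A lower bound without noise

Consider algorithms that know $y$ and $C$, and learn about $K$ only through queries. A query specifies a vector $z$ and a function $g$, and returns $g(K)z$. This includes kernel products and ridge regressions with any regularization parameter. All other computation is free. The next theorem is proved in Appendix B.

**Theorem 4.** *Let $n$ be sufficiently large, $C\ge1/2$ and $y\in\{-1,1\}^n$. For every deterministic algorithm making at most $n^{1/3}/7$ queries, there is a kernel matrix with $K_{ii}\le1$ for which its output $\hat f$ satisfies $\|\hat f-f^*\|\ge n^{-1/2}$.*

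Compare this with the noisy case. Fix $C$ and $\eta\in(0,1/3]$, take any $K$ with $K_{ii}\le1$, and flip each label with probability $\eta$. By (2), a ridge step is one query. By Corollary 1, Theorem 3(a) and (5), $O(\log^{3/2}n)$ queries give $\|\hat f-f^*\|<n^{-1/2}$ with probability at least $1-1/n$.

## 7 Conclusions

Any constant amount of label noise reduces the $L_2$-loss kernel SVM with fixed $C$ to polylogarithmically many ridge regressions. Without noise, deterministic methods can need polynomially many.

The conditioning bounds are sharp in order, but the constant $c$ in our proof is very small and has not been optimized. The bounds should therefore not be read as numerical predictions. For Newton's method without the safeguard, our guarantees need a warm start or few landmarks. Its complexity from an arbitrary start, for general kernels and noisy labels, is not settled here.

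## Appendix A. Proof of Theorem 1

We first normalize the labels. They can be generated as $y_i=\bar y_i(1-2\zeta_i)$, where all variables are independent, $\zeta_i$ is Bernoulli with mean $\eta_i$, and $\bar y_i$ is a sign with
$$\Pr(\bar y_i=1)=\frac{\Pr(y_i=1)-\eta_i}{1-2\eta_i}.$$
Condition on $\bar y$, and replace $(x_i,y_i)$ by $(\bar y_ix_i,\bar y_iy_i)$. This changes neither $F$ nor $M$. We may therefore assume that $y_i=1-2\zeta_i$.

Write $N=\{i:\eta_i>0\}$, $\eta(S)=\sum_{i\in S}\eta_i$ and $\zeta(S)=\sum_{i\in S}\zeta_i$. Set

$$
\tau=10^{-4},\qquad c=\frac{\tau^4}{40},\qquad \ell=\frac c{\log(n/\delta)},\qquad L=\log\frac{32n^3}{\tau^2\delta}.
$$

Since $L\le20\log(n/\delta)$, we have $2\ell L\le\tau^4$.

The first lemma reduces statements about all directions to statements about a small family of sets. Level-set decompositions of this kind are used for restricted isometries (Haviv and Regev 2016). Our construction uses matching pursuit (Mallat and Zhang 1993).

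**Lemma 1.** *There are a family $\mathcal S$ of subsets of $N$ and numbers $a(S)\ge0$, not depending on the labels, such that*
$$\sum_{S\in\mathcal S,\ S\neq\emptyset}e^{-a(S)}\le\delta/8$$
*and the following holds. Let $\|v\|_M=1$ and $z_i=x_i^\top v$. Then there are sets $S_u\in\mathcal S$, piecewise constant in $u>0$, with*

$$
S_u\subseteq\{i:z_i>u\},\qquad\int_0^\infty2u\,a(S_u)\,du\le\tau^2. \tag{8}
$$

*Moreover, the numbers $\omega_i=\int_0^\infty2u\,\mathbf 1\{i\in S_u\}\,du$ satisfy*

$$
0\le(z_i)_+^2-\omega_i\le5\tau\omega_i+2\tau/n\qquad(i\in N). \tag{9}
$$

*Proof.* Assume $N\ne\emptyset$, since otherwise the claim is trivial. Put $u_0=\sqrt{\tau/n}$. An *atom* is a vector $(t/\ell)M^{-1}x_i$, where $i\in N$ and $t$ is a nonzero integer multiple of $\tau u_0$ with $|t|\le1$. There are at most $2n/(\tau u_0)$ atoms.

Let $\mathcal S$ consist of the sets $\{i\in N:x_i^\top g>t'\}$, where $t'>0$ and $g$ is a finite, possibly empty, sum of atoms. Let $q(S)$ be the least number of atoms needed to represent $S$, and put $a(S)=Lq(S)$.

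Only the empty set has $q(S)=0$. Each $g$ gives at most $n$ nonempty sets, so at most $(2n^3/\tau^2)^j$ sets have $q(S)=j\ge1$. The required sum is therefore at most $\sum_{j\ge1}(\delta/16)^j\le\delta/8$.

Given $v$, start from $r_0=v$. At step $j$, put $b_j=\max_{i\in N}|x_i^\top r_j|$, and stop if $b_j\le\tau u_0$. Otherwise take a maximizing index $i$, and round $x_i^\top r_j$ toward zero to a multiple $t_j$ of $\tau u_0$. Set
$$r_{j+1}=r_j-(t_j/\ell)M^{-1}x_i .$$
Since $b_j/2\le|t_j|\le b_j$ and $x_i^\top M^{-1}x_i\le\ell$,

$$
\|r_{j+1}\|_M^2\le\|r_j\|_M^2-\frac{|t_j|(2b_j-|t_j|)}\ell\le\|r_j\|_M^2-\frac{3b_j^2}{4\ell}.
$$

Thus the procedure stops, and $\sum_jb_j^2\le2\ell$ over the executed steps. Also $b_j\le\sqrt\ell\,\|r_j\|_M\le1$, so each step subtracts an atom.

For $u<u_0$, put $S_u=\emptyset$. For $u\ge u_0$, let $j(u)$ be the first $j$ with $b_j\le\tau u$, and put
$$S_u=\{i\in N:x_i^\top(v-r_{j(u)})>(1+\tau)u\}.$$
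For these $u$,
$$\{i\in N:z_i>(1+2\tau)u\}\subseteq S_u\subseteq\{i:z_i>u\}.$$
Integration gives $(z_i)_+^2/(1+2\tau)^2-u_0^2\le\omega_i\le(z_i)_+^2$, which implies (9).

Finally, $q(S_u)$ is at most the number of executed steps with $b_j>\tau u$. The integral in (8) is therefore at most $L\sum_jb_j^2/\tau^2\le2\ell L/\tau^2\le\tau^2$. ∎

Call a labeling *typical* if

$$
\Big|\sum_{i\in N}(\zeta_i-\eta_i)(x_i^\top v)_+^2\Big|\le10\tau\|v\|_M^2\quad\text{for all }v. \tag{10}
$$

**Lemma 2.** *The labeling is typical with probability at least $1-\delta/4$.*

*Proof.* By Bernstein's inequality, except with probability $2e^{-a(S)}$,
$$|\zeta(S)-\eta(S)|\le\sqrt{2\eta(S)a(S)}+\tfrac23a(S)\le\tau\eta(S)+a(S)/\tau .$$
Thus this holds for all $S\in\mathcal S$ with probability at least $1-\delta/4$.

Let $\|v\|_M=1$ and take the sets $S_u$ from Lemma 1. We have $\sum_i\eta_i\omega_i\le1$. Integrating the last inequality against $2u\,du$ and using (8) gives $|\sum_i(\zeta_i-\eta_i)\omega_i|\le2\tau$. In particular, $\sum_i\zeta_i\omega_i\le1+2\tau$.

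By (9), both $\sum_{i\in N}\zeta_i((z_i)_+^2-\omega_i)$ and $\sum_{i\in N}\eta_i((z_i)_+^2-\omega_i)$ lie in $[0,8\tau]$. This proves (10). ∎

We next measure the curvature at the minimizer. For a labeling $y$, let $w(y)$ be the minimizer, with predictions $f_i$ and slacks $\xi_i$. For $z\ne0$, let $\phi_i(z)\in[0,1]$ be the fraction of the segment between $f_i$ and $f_i+z$ that lies in $\{t:y_it<1\}$. Put $\phi_i(0)=0$. The derivative of the $i$th loss changes by $\phi_i(z)z$ along this segment. Writing $z_i=x_i^\top v$, we get

$$
\nabla F(w(y)+v)^\top v=\lambda\|v\|^2+\sum_i\phi_i(z_i)z_i^2. \tag{11}
$$

Call $y$ *$\theta$-stable* if

$$
\frac\lambda\theta\|v\|^2+\sum_i\min\Big\{1,\frac{\phi_i(z_i)}\theta\Big\}z_i^2\ge\frac14\|v\|_M^2\quad\text{for all }v. \tag{12}
$$

Since $\lambda>0$, every labeling is $\theta$-stable for small $\theta$. Let $\theta(y)$ be the largest of $\beta/8,\beta/16,\beta/32,\dots$ for which $y$ is stable. Define the sets of *flat* indices by

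$$
Z_y(s,u)=\{i:\phi_i(su)<2\theta(y)\}\quad(s=\pm1,\ u>0),\qquad Z_y(0,1)=\{i:\xi_i<2\theta(y)\}.
$$

When $s=0$, it is always understood that $u=1$. Every $i\in Z_y(s,u)$ satisfies

$$
\xi_i<2\theta(y)u,\qquad y_if_i>1-\frac u4,\qquad\text{and}\qquad y_if_i>1+\frac{3u}4\ \text{ if }y_i=-s. \tag{13}
$$

To check this, recall that $2\theta(y)\le1/4$ and $y_if_i\ge1-\xi_i$. The case $s=0$ is immediate. If $y_i=s$, then $u\phi_i(su)=\min\{u,\xi_i\}$. If $y_i=-s$, then $u\phi_i(su)=\min\{u,(1-y_if_i+u)_+\}$. In both cases this quantity is below $2\theta(y)u$, which gives (13).

The next lemma is the main step.

**Lemma 3.** *Fix $S\subseteq N$ and $s\in\{-1,0,1\}$. Let $\mathcal E(S,s)$ be the set of typical labelings $y$ with $S\subseteq Z_y(s,u)$ for some $u$. If two labelings in $\mathcal E(S,s)$ agree outside $S$ and have the same number of negative labels, then they are equal. Consequently,*

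$$
\Pr(\mathcal E(S,s))\le2\prod_{i\in S}(1-\eta_i).
$$

*Proof.* Suppose that $y\ne\tilde y$ are two such labelings, with scales $u\ge\tilde u$. Tildes mark the quantities belonging to $\tilde y$. Let $D\subseteq S$ be the set where the labelings differ. Then $|D|=2d>0$, and $y$ takes each sign $d$ times on $D$. Put

$$
v=w(y)-w(\tilde y),\qquad z_i=f_i-\tilde f_i,\qquad W=\sum_{i\in D}z_i^2,\qquad\bar\theta=\max\{\theta(y),\theta(\tilde y)\}.
$$

*Step 1: the predictions follow the labels on $D$.* For $i\in D$ we have $y_iz_i=y_if_i+\tilde y_i\tilde f_i$. If $s=0$, then (13) gives $y_iz_i\ge u/2$ on all of $D$. If $s=\pm1$, it gives $y_iz_i\ge3u/4-\tilde u/4\ge u/2$ when $y_i=-s$, and $y_iz_i\ge-u/4$ when $y_i=s$. In all cases,

$$
W\ge\frac{du^2}4>0,\qquad\sum_{i\in D}y_iz_i|z_i|\ge W-2d\,\frac{u^2}{16}\ge\frac W2. \tag{14}
$$

*Step 2: typicality makes $W$ small.* The difference $\tilde\zeta_i-\zeta_i$ equals $y_i$ on $D$ and vanishes elsewhere. Also $z|z|=z_+^2-(-z)_+^2$. Apply (10) to both labelings and to both $v$ and $-v$. This gives $\sum_{i\in D}y_iz_i|z_i|\le40\tau\|v\|_M^2$. By (14),

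$$
W\le80\tau\|v\|_M^2. \tag{15}
$$

*Step 3: optimality makes $W$ large.* For $i\notin D$, let $\psi_i$ be the common value of $\phi_i(-z_i)$ and $\tilde\phi_i(z_i)$. Subtract the optimality conditions $\lambda w(y)=\sum_iy_i\xi_ix_i$ and $\lambda w(\tilde y)=\sum_i\tilde y_i\tilde\xi_ix_i$, and multiply by $v$. We obtain

$$
\lambda\|v\|^2+\sum_{i\notin D}\psi_iz_i^2=\sum_{i\in D}(\xi_i+\tilde\xi_i)y_iz_i\le4\bar\theta u\sqrt{2dW}\le12\bar\theta W .
$$

The inequalities use (13), the Cauchy–Schwarz inequality and (14).

One of the two labelings is $\bar\theta$-stable. Apply (12) to it, in the direction $-v$ if it is $y$ and in the direction $v$ if it is $\tilde y$. The indices in $D$ contribute at most $W$, so

$$
\frac14\|v\|_M^2\le12W+W\le1040\,\tau\|v\|_M^2
$$

by (15). Since $1040\tau<1/4$, we get $v=0$. This contradicts $W>0$.

For the probability bound, condition on the labels outside $S$. For each $j$, at most one pattern on $S$ with $j$ negative labels belongs to the event. Since $\eta_i/(1-\eta_i)\le1/2$, its probability is at most $2^{-j}\prod_{i\in S}(1-\eta_i)$. Summing over $j$ proves the claim. ∎

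We turn this into a tail bound by the random subset argument of Impagliazzo and Kabanets (2010).

**Lemma 4.** *Fix $S\subseteq N$, $s\in\{-1,0,1\}$ and $a\ge0$. Let $\mathcal B$ be the event that $y$ is typical and*
$$|S\setminus Z_y(s,u)|\le\eta(S)/2-a\quad\text{for some }u.$$
*Then $\Pr(\mathcal B)\le2e^{-a}$.*

*Proof.* Put $k=\eta(S)/2-a$. We may assume $k\ge0$, since otherwise $\mathcal B$ is empty. Form $S'$ by keeping each element of $S$ with probability $1/2$, independently of each other and of $y$.

For each $y\in\mathcal B$, fix a suitable $u$. Then $S'\subseteq Z_y(s,u)$ with probability at least $2^{-k}\ge e^{-k}$. By Lemma 3,

$$
e^{-k}\Pr(\mathcal B)\le\mathbb E_{S'}\Pr(\mathcal E(S',s))\le2\prod_{i\in S}\Big(1-\frac{\eta_i}2\Big)\le2e^{-\eta(S)/2}.\qquad∎
$$

**Proof of Theorem 1.** Use Lemma 2, and use Lemma 4 for each nonempty $S\in\mathcal S$ and each of the three values of $s$. Except with probability $\delta/4+6\delta/8=\delta$,

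$$
|S\setminus Z_y(s,u)|\ge\frac{\eta(S)}2-a(S)\quad\text{for all }S\in\mathcal S\text{ and all }s,u. \tag{16}
$$

Fix a labeling satisfying (16), and put $\theta=\theta(y)$. We show that it is $2\theta$-stable.

Let $\|v\|_M=1$, $z_i=x_i^\top v$ and $s=\pm1$. Take $S_u$ and $\omega_i$ from Lemma 1 applied to $sv$. Suppose that $i\in S_u\setminus Z_y(s,u)$. Then $u<sz_i$, so the segment from $f_i$ to $f_i+z_i$ contains the segment from $f_i$ to $f_i+su$. Hence $|z_i|\phi_i(z_i)\ge u\phi_i(su)\ge2\theta u$. It follows that
$$u\le\mu_i|z_i|,\qquad\text{where }\ \mu_i=\min\{1,\phi_i(z_i)/(2\theta)\}.$$

Using $\mu_i^2\le\mu_i$, and then (16), (8) and (9), we obtain

$$
\sum_{i:\,sz_i>0}\mu_iz_i^2\ge\int_0^\infty2u\,|S_u\setminus Z_y(s,u)|\,du\ge\frac12\sum_i\eta_i\omega_i-\tau^2\ge\frac12\sum_i\eta_i(sz_i)_+^2-4\tau. \tag{17}
$$

Add the inequalities for $s=1$ and $s=-1$. Since $2\theta\le\beta$,

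$$
\frac\lambda{2\theta}\|v\|^2+\sum_i\mu_iz_i^2\ge\frac12\|v\|_M^2-8\tau\ge\frac14 .
$$

The functions $\phi_i$ are not scale invariant, so we must also treat the directions $tv$ with $t>0$. Use the same sets $S_u$, but replace $Z_y(s,u)$ by $Z_y(s,tu)$. This is allowed because (16) holds at every scale. The same argument then gives (17) with $\mu_i=\min\{1,\phi_i(tz_i)/(2\theta)\}$. Multiplying the resulting inequality by $t^2$ proves (12) for $tv$, with $2\theta$ in place of $\theta$.

Thus $y$ is $2\theta(y)$-stable. By the maximality of $\theta(y)$, this forces $\theta(y)=\beta/8$. Hence $y$ is $(\beta/4)$-stable, and (11) and (12) give (6).

Finally, $Z_y(0,1)=\{i:\xi_i^*<\beta/4\}$. Let $\|v\|_M=1$. Apply the case $s=0$ of (16) to the sets belonging to $v$ and to $-v$, and integrate as in (17). Since $\omega_i\le(\pm z_i)_+^2$, this gives

$$
\sum_{i:\,\xi_i^*\ge\beta/4}z_i^2\ge\frac12\sum_i\eta_iz_i^2-8\tau .
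$$

Therefore $(\lambda/\beta)I+\sum_{\xi_i^*\ge\beta/4}x_ix_i^\top\succeq M/4$. Multiplying by $\beta\le1$ gives (7). ∎

## Appendix B. Proof of Theorem 4

We hide a tridiagonal quadratic inside the SVM and use a resisting oracle, as in the classical lower bounds for gradient methods (Nesterov 2004). Replacing $x_i$ by $y_ix_i$ only changes known signs in the queries and answers. We may therefore assume that all labels are $1$.

*The instance.* Let $b$ be the largest odd integer with $b\le n/3$. Take three disjoint index blocks $A,B,D$ of size $b$, and give any remaining points zero features. Put $r+1=\lfloor b^{1/3}/2\rfloor$.

We will choose orthonormal vectors $u_1,\dots,u_{r+1}$ supported on $A$ and $v_1,\dots,v_{r+1}$ supported on $B$. Their entries will be at most $\sqrt{2/b}$ in absolute value. The vector $u_1$ has entries $\pm b^{-1/2}$ on $A$, with sum $b^{-1/2}$. All the other vectors have sum zero. Define

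$$
q_0=\frac{2\cdot\mathbf 1_B+\mathbf 1_D}{\sqrt{5b}},\qquad q_j=\frac{u_j+u_{j+1}+v_j-v_{j+1}}2\quad(1\le j\le r).
$$

These vectors are orthonormal. Let $\Pi$ be the projection onto their span, and put
$$\nu=\sinh^2\frac1{2(r+1)},\qquad K=\frac\lambda\nu\Pi .$$
All entries of the $q_j$ are at most $\sqrt{2/b}$ in absolute value. Since $\lambda\le1$ and $1/\nu\le4(r+1)^2$, we have $K_{ii}\le8(r+1)^3/b\le1$.

*The solution.* Write the predictions as $f=\sum_{j=0}^rc_jq_j$. The objective becomes
$$\frac\nu2\sum_jc_j^2+\frac12\sum_i(1-f_i)_+^2 .$$
First minimize the quadratic in which the points of $A\cup D$ have loss $\frac12(1-f_i)^2$ and those of $B$ have no loss. Its normal equations give $c_0/\sqrt{5b}=1/(1+5\nu)$. For $s_j=(-1)^{j-1}c_j$, $1\le j\le r$, they read

$$
(2+4\nu)s_j=s_{j-1}+s_{j+1},\qquad\text{with }s_0=2/\sqrt b\text{ and }s_{r+1}=0.
$$

Since $2+4\nu=2\cosh(1/(r+1))$, the solution is

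$$
|c_j|=s_j=\frac2{\sqrt b}\cdot\frac{\sinh(1-j/(r+1))}{\sinh1}. \tag{18}
$$

Every entry of $\sum_{j\ge1}c_jq_j$ is at most $2\sqrt2\,r/b=o(1)$ in absolute value. Hence $f_i=o(1)$ on $A$, $f_i=2+o(1)$ on $B$, and $f_i=1/(1+5\nu)<1$ on $D$. For large $n$, the quadratic and the SVM objective therefore agree near this point, so it is $f^*$. This holds for every admissible choice of the vectors $u_j$ and $v_j$.

*The oracle.* Every subspace of $\mathbb R^b$ of codimension at most $b/2$ contains a unit vector with entries at most $\sqrt{2/b}$ in absolute value. Indeed, a vertex of its intersection with $[-1,1]^b$ has at least $b/2$ entries equal to $\pm1$, and we can normalize that vertex.

Since $K$ is a known multiple of a projection, it suffices to answer a query $z$ by $\Pi z$. Fix $u_1$ and $v_1$ at the start. On receiving the $k$th query $z_k$, choose $u_{k+1}$ and $v_{k+1}$ as required above and orthogonal to $z_1,\dots,z_k$. This imposes at most $2r+1\le b/2$ linear conditions on each vector, so it is possible.

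All later vectors are also chosen orthogonal to these queries. Hence $q_j\perp z_k$ for $j\ge k+1$, and
$$\Pi z_k=\sum_{j=0}^k(q_j^\top z_k)\,q_j$$
is determined by the vectors already chosen.

Suppose that the algorithm stops after $t\le n^{1/3}/7$ queries. Treat its output $\hat f$ as query number $t+1$, and choose all remaining vectors in the same way. Then $q_{t+2}\perp\hat f$. For large $n$ we have $t+2\le(r+1)/2$, so (18) gives

$$
\|\hat f-f^*\|\ge|c_{t+2}|\ge\frac{2\sinh(1/2)}{\sqrt b\,\sinh1}\ge\frac1{\sqrt n}.\qquad∎
$$

## References

Adler, I., R. M. Karp, and R. Shamir (1987). A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps. *Journal of Complexity* 3.

Alphonse, A., P. Dvurechensky, and C. Sirotenko (2026). Skip the Hessian, keep the rates: Globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069.

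Beck, A. and M. Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences* 2.

Blum, A. and J. Dunagan (2002). Smoothed analysis of the perceptron algorithm for linear programming. *SODA*.

Cortes, C. and V. Vapnik (1995). Support-vector networks. *Machine Learning* 20.

Groenen, P. J. F., G. Nalbantov, and J. C. Bioch (2008). SVM-Maj: A majorization approach to linear support vector machines with different hinge errors. *Advances in Data Analysis and Classification* 2.

Haviv, I. and O. Regev (2016). The restricted isometry property of subsampled Fourier matrices. *SODA*.

Impagliazzo, R. and V. Kabanets (2010). Constructive proofs of concentration bounds. *APPROX-RANDOM*.

Jambulapati, A., J. R. Lee, Y. P. Liu, and A. Sidford (2024). Sparsifying generalized linear models. *STOC*. arXiv:2311.18145.

Jiang, C. and Q. Li (2020). A semismooth-Newton's-method-based linearization and approximation approach for kernel support vector machines. arXiv:2007.11954.

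Keerthi, S. S. and D. DeCoste (2005). A modified finite Newton method for fast solution of large scale linear SVMs. *Journal of Machine Learning Research* 6.

Mallat, S. and Z. Zhang (1993). Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing* 41.

Mangasarian, O. L. (2002). A finite Newton method for classification. *Optimization Methods and Software* 17.

Marteau-Ferey, U., F. Bach, and A. Rudi (2019). Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*. arXiv:1907.01771.

Necoara, I., Y. Nesterov, and F. Glineur (2019). Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming* 175.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis* 164.

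Rudi, A., L. Carratino, and L. Rosasco (2017). FALKON: An optimal large scale kernel method. *NeurIPS*.

Shalev-Shwartz, S. and T. Zhang (2013). Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research* 14.

Shamir, O. (2022). The implicit bias of benign overfitting. arXiv:2201.11489.

Spielman, D. A. and S.-H. Teng (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51.

Steinwart, I. (2003). Sparseness of support vector machines. *Journal of Machine Learning Research* 4.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Yin, J. and Q. Li (2019). A semismooth Newton method for support vector classification and regression. *Computational Optimization and Applications* 73.

Zhang, K., L. Lan, Z. Wang, and F. Moerchen (2012). Scaling up kernel SVM on limited resources: A low-rank linearization approach. *AISTATS*.
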